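# POLYNOMIAL-SIZE INTERPOLATION OF TRIPLET BRANCH-POINT OBJECTIVES VIA GLUED SUBSPACE GEOMETRIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The triplet branch-point (TBP) objective learns a latent tree by adding latent nodes to $n$ observed variables so that every triplet of nodes has a branch point. We ask how many latent nodes make this objective vanish on noisy distances. Each added node creates new triplets, so it is not clear that polynomially many can suffice. We prove that they do: every matrix within $2\ell/7$ of a tree metric whose leaf edges have length at least $\ell$ has a zero-loss completion with at most $2n^{16}$ nodes, whatever the precision of its entries. Almost every input needs at least $\binom{n-1}{2}$ latent nodes, and $2^{\Omega(n/\log n)}$ if branch points must be unique. Polynomial size also holds without any underlying tree, provided the triangle inequalities have a fixed relative slack. Finally, we locate a threshold at aspect ratio two. All metrics of aspect ratio at most $2-\varepsilon$ have polynomial-size completions, while some of aspect ratio at most $2+\varepsilon$ need $2^{\Omega(n)}$ nodes.

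## 1 INTRODUCTION

In a linear latent-tree model, the information distances $-\log|\rho_{ab}|$ between observed variables form a tree metric, which determines the latent skeleton (Buneman, 1971). Anonymous (2027) turn this fact into a differentiable objective. They allocate $n-2$ latent nodes and fit the unknown distances so that every triplet has a branch point. Their recovery theorem concerns zero-loss solutions that are also assumed to be tree metrics.

This leaves the capacity of the objective open. Empirical distances are not tree metrics, and the number of latent nodes is chosen by the user. How large must that number be for the objective to fit the sampling noise exactly?

Adding a branch point for each observed triplet is not enough, because the objective also constrains triplets of latent nodes. Moreover, generic distances carry $\binom n2$ rationally independent parameters. We show that this forces an almost exponential number of nodes when branch points are unique. The TBP objective does not require uniqueness, and our main result is that this freedom reduces the size to a polynomial. Our contributions are the following.

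**Polynomial interpolation of noisy trees.** We construct explicit zero-loss completions of size $O(n^{16})$ throughout a neighborhood of every tree metric. The radius depends only on the shortest leaf edge.

**Lower bounds on the latent budget.** For exact tree distances, the smallest completion is the true tree. Under generic noise, the required budget jumps from at most $n-2$ to at least $\binom{n-1}{2}$.

**A threshold for general metrics.** Polynomial size extends to all metrics whose triangles are uniformly nondegenerate. In terms of aspect ratio, the worst-case size changes from polynomial to at least exponential at two.

## 2 RELATED WORK

**Branch-point conditions.** Hayamizu et al. (2017) combine the existence of branch points with the four-point condition to characterize fully labeled trees. Alone, the branch-point condition defines *modular metric spaces* (Bandelt et al., 1993). These govern the tractability of minimum 0-extension problems (Hirai, 2016) and also arise in structured prediction (Fei & Luo, 2026). Spaces with unique branch points are called *median spaces*.

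**Completions of finite metrics.** Every metric embeds in its tight span (Isbell, 1964; Dress, 1984), which is modular but is a continuum. Its discrete analogue can be exponentially large (Guarnera et al., 2020). The closest earlier construction is the modular closure of Karzanov (1998), which repeatedly adds missing branch points and terminates for rational metrics. We know of no earlier polynomial size bound for generic metrics, even arbitrarily near a tree.

**Tools used here.** The clique condition and the branch-point formula of Section 4.1 come from the theory of modular semilattices (Bandelt et al., 1993). Linking lattices by join-preserving maps is also a classical device (Wille, 1976). What is new is a geometry of dimension four that encodes an arbitrary graph compatibly with edge deletion. Our lower bounds use Lomonosov's count of cross-free families (see Tomon, 2026), the decomposition of modular metrics due to Bandelt (1985), and the rigidity of metric four-cycles familiar from extreme metrics (Avis, 1980).

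## 3 ZERO-LOSS COMPLETION MODEL

**Objective.** Let $D$ be a metric on a set $O$ of $n\ge4$ observed nodes. Let $d$ be a symmetric nonnegative matrix with zero diagonal on a finite set $V\supseteq O$, equal to $D$ on $O$. The TBP loss is

$$\mathcal L_{\rm TBP}(d,\alpha)=\sum_{\{u,v,w\}\subseteq V}\ \sum_{m\in V}\alpha_m^{uvw}\sum_{\{x,y\}\subset\{u,v,w\}}(d_{xy}-d_{xm}-d_{my})^2,$$

where each $\alpha^{uvw}$ is a probability vector. It vanishes for some $\alpha$ exactly when every triplet has a *branch point* $m$, meaning

$$d_{uv}=d_{um}+d_{mv},\qquad d_{uw}=d_{um}+d_{mw},\qquad d_{vw}=d_{vm}+d_{mw}.\tag{1}$$

We then call $(V,d)$ a *completion* of $D$. Solving equation 1 gives

$$d_{um}=\tfrac12(d_{uv}+d_{uw}-d_{vw}).\tag{2}$$

Hence $d$ satisfies the triangle inequality, and merging nodes at distance zero produces a modular metric space. The full objective of Anonymous (2027) also penalizes observed branch points. Adding a latent copy of each observed node, at distance zero, removes that penalty.

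**Completion size.** For a pseudometric $D$, let $N(D)$ be the least size of a modular metric space admitting a distance-preserving map from $(O,D)$. For a metric, the least latent budget giving zero loss is $N(D)-n$. Scaling does not change $N$. A product of modular spaces with the sum metric has coordinatewise branch points, so

$$N(D+D')\le N(D)\,N(D').\tag{3}$$

The *aspect ratio* of a metric is its largest distance divided by its smallest positive distance. We call $D$ *generic* if its $\binom n2$ entries are linearly independent over $\mathbb Q$. This excludes only a null set.

**Latent trees.** A latent tree $T$ has leaf set $O$, positive edge lengths, and internal degrees at least three. We write $D_T$ for its leaf metric. The noiseless case is our baseline (proof in Appendix A.1).

**Proposition 3.1 (The true tree is the unique smallest completion).** *If $T$ has $k$ internal vertices, then every completion of $D_T$ has at least $k$ latent nodes. A completion with exactly $k$ is the path metric of $T$, up to relabeling the latent nodes.*

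Thus the tree-metric premise of Anonymous (2027) holds automatically at the true budget. For binary trees, this is their default budget $n-2$.

## 4 GLUED SUBSPACE GEOMETRY FOR BRANCH POINTS

We first encode an arbitrary graph in a modular space made of subspaces of dimension at most four. We then combine about $n^2/2$ such spaces without multiplying their sizes.

### 4.1 Cells and Flats

Let $q$ be the power of two with $n\le q<2n$, and choose distinct $\tau_b\in\mathbb F_q$ for $b\in O$. For each $a\in O$, take a copy $Y_a$ of $\mathbb F_q^4$ with marked vectors

$$e_{ab}=(1,\tau_b,\tau_b^2,\tau_b^3)\in Y_a,\qquad b\ne a.$$

By the Vandermonde determinant, any four or fewer marked vectors in $Y_a$ are independent. So a vector has at most one expression as a combination, with nonzero coefficients, of at most two marked vectors. This is the reason for using dimension four.

**Definition 4.1 (Glued geometry).** Let $G$ be a graph on $O$. For each triangle $abc$ of $G$, take a separate three-dimensional space $B_{abc}$ with basis $\beta_{ab},\beta_{ac},\beta_{bc}$. The spaces $Y_a$ and $B_{abc}$ are the *cells*. Form $\Omega(G)$ from their disjoint union by identifying all zero vectors and making the following identifications for all $\lambda,\lambda'\ne0$.

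- *Edge vectors.* For each edge $ab$, identify $\lambda e_{ab}\in Y_a$, $\lambda e_{ba}\in Y_b$, and $\lambda\beta_{ab}$ in every cell $B_{abc}$.
- *Corner vectors.* For each triangle $abc$ and each of its vertices, say $a$, identify $\lambda e_{ab}+\lambda' e_{ac}\in Y_a$ with $\lambda\beta_{ab}+\lambda'\beta_{ac}\in B_{abc}$.

All other nonzero vectors are *private*. A *flat* is a linear subspace of a cell.

The uniqueness noted above makes these classes disjoint. Each cell therefore embeds in $\Omega(G)$, and a corner vector lies in exactly two cells. Write $\langle ab\rangle$ for the line spanned by the edge vectors of an edge $ab$ of $G$. The only nonzero intersections of distinct cells are

$$Y_a\cap Y_b=\langle ab\rangle,\qquad Y_a\cap B_{abc}=\langle ab\rangle+\langle ac\rangle,\qquad B_{abc}\cap B_{abc'}=\langle ab\rangle,\tag{4}$$

and the two linear structures agree on each. Consequently, a flat meets every cell in a subspace, dimensions are well defined, and intersections of flats are flats. A subset of a cell has a *span*, the smallest flat containing it.

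**Lemma 4.2 (Clique condition).** *If every two vectors of a set $K\subseteq\Omega(G)$ lie in a common cell, then $K$ lies in a cell.*

Define the distance between flats by

$$\delta(X,X')=\dim X+\dim X'-2\dim(X\cap X').$$

**Lemma 4.3 (Branch points of flats).** *For any three flats, the flat*

$$m(X,X',X'')=\operatorname{span}\big((X\cap X')\cup(X\cap X'')\cup(X'\cap X'')\big)\tag{5}$$

*exists and is a branch point for $\delta$.*

The proofs are in Appendices A.2 and A.3. The geometry records the graph: for $a\ne b$, the distance $\delta(Y_a,Y_b)$ is $6$ if $ab$ is an edge and $8$ otherwise.

### 4.2 Nested Flats and Real-Valued Distances

Let $D$ have off-diagonal entries in $[6\eta,8\eta]$, and put $M=\binom n2$. Order the pairs so that their distances $D_1,\dots,D_M$ satisfy

$$D_0:=8\eta\ge D_1\ge\dots\ge D_M\ge D_{M+1}:=6\eta.$$

For $0\le j\le M$, let $G_j$ be the complete graph with the first $j$ pairs deleted, and set $w_j=(D_j-D_{j+1})/2$.

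The product of the $M+1$ spaces of flats, with weights $w_j$, contains $D$ but is far too large. We keep only its nested sequences. For $G'\subseteq G$, every cell and identification of $\Omega(G')$ also occurs in $\Omega(G)$. This gives a map $\pi:\Omega(G')\to\Omega(G)$ that is the identity on each cell. Define

$$\begin{aligned}V&=\{(X_0,\dots,X_M): X_j\text{ is a flat of }\Omega(G_j),\ \ \pi(X_j)\subseteq X_{j-1}\text{ for }j\ge1\},\\ d(X,X')&=\textstyle\sum_{j=0}^M w_j\,\delta(X_j,X_j').\end{aligned}\tag{6}$$

Formula 5 is monotone, so it preserves nesting. The dimension along a nested sequence drops at most four times, which keeps $V$ small. Appendix A.4 makes both statements precise and proves the following theorem.

**Theorem 4.4 (Completion of nearly equilateral metrics).** *Every $n$-point metric $D$ of aspect ratio at most $4/3$ satisfies $N(D)\le n^{15}$.*

For example, the theorem applies to every correlation matrix whose off-diagonal absolute values lie in $[0.4,0.5]$. The set $V$ and its branch-point assignments depend only on the order of the distances. Thus one choice of $\alpha$ fits a full-dimensional cone of inputs.

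## 5 LATENT BUDGETS FOR ZERO LOSS

### 5.1 Noisy Latent Trees

Removing a common length from the leaf edges of a tree splits off an equilateral metric. By Theorem 4.4, this summand can absorb an arbitrary small perturbation (proof in Appendix A.5).

**Theorem 5.1 (Polynomial interpolation near every tree).** *Let every leaf edge of $T$ have length at least $\ell>0$. If $|D_{ab}-(D_T)_{ab}|\le2\ell/7$ for all $a\ne b$, then $D$ is a metric and*

$$N(D)\le2n^{16}.$$

The next result shows that the budget must be at least quadratic, and that multiple branch points are essential (proof in Appendix A.6).

**Theorem 5.2 (Generic lower bounds).** *Let $D$ be generic.*

*(i) Every completion of $D$ has at least $\binom{n-1}{2}$ latent nodes.*

*(ii) Every median space containing $D$ has at least $2^{(n-1)/(2+2\ln n)}$ points.*

These bounds apply to the model of Anonymous (2027). This is a linear structural equation model on a rooted latent tree, with nonzero coefficients and independent noises of finite positive variance. By their Theorem 4.2, its population information distances equal $D_T$ for positive edge lengths on that tree.

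**Corollary 5.3 (Empirical distances).** *In this model, suppose the leaf noises have densities. Let $\widehat D_{ab}=-\log|\widehat\rho_{ab}|$ be computed from $s$ independent samples. Almost surely, for all sufficiently large $s$,*

$$\binom{n-1}{2}\le N(\widehat D)-n\le2n^{16}.$$

*Almost surely, no sample size $s>n$ admits zero loss with $n-2$ latent nodes.*

The proof is in Appendix A.7.

### 5.2 Metrics without Tree Structure

For a general metric, we round the distances to a coarse grid and let Theorem 4.4 absorb the rounding error. The rounded metric is handled by a second construction (proofs in Appendices A.8 and A.9).

**Lemma 5.4 (Bounded integer metrics).** *Let $R\ge1$ be an integer. If a pseudometric $K$ takes even integer values at most $2R$, then $N(K)\le2\,(n(R+2))^{3^R}$.*

The pseudometrics form a rational polyhedral cone. Hence this lemma and equation 3 also show that $N(D)$ is always finite.

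**Theorem 5.5 (Nondegenerate triangles suffice).** *Let $0<\varepsilon\le1$. If $D_{ab}+D_{bc}-D_{ac}\ge\varepsilon\max D$ for all distinct $a,b,c$, then*

$$N(D)\le2n^{15}(5n/\varepsilon)^{3^{5/\varepsilon}}.$$

### 5.3 A Threshold at Aspect Ratio Two

Degenerate triangles first become possible at aspect ratio two. Just above that value, they can encode repeated doubling (proof in Appendix A.10).

**Theorem 5.6 (Aspect-ratio threshold).** *Let $0<\varepsilon<1$.*

*(i) Every $n$-point metric of aspect ratio at most $2-\varepsilon$ satisfies*

$$N(D)\le n^{15+19\lceil\log_2(2/\varepsilon)\rceil}.$$

*(ii) For every $n\ge18$, some $n$-point metric of aspect ratio at most $2+\varepsilon$ satisfies*

$$N(D)>2^{\lfloor(n-3)/5\rfloor}.$$

## 6 DISCUSSION AND CONCLUSION

The meaning of zero TBP loss depends on the latent budget. With population distances and the true budget, it identifies the tree. With generic empirical distances and fewer than $\binom{n-1}{2}$ latent nodes, it cannot occur. With a sufficiently large polynomial budget, it occurs near every tree and also for inputs unrelated to trees.

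Our results concern exact global solutions. They do not describe what alternating minimization finds, or what happens at a positive stopping tolerance. The exponent $16$ is far beyond practical budgets, and we have not determined the optimal exponent, which lies between $2$ and $16$. The case of aspect ratio exactly two also remains open.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been refereed or machine-checked. No claim relies on numerical experiments.

## REFERENCES

Anonymous. Differentiable latent-tree causal discovery via triplet branch-point objectives and three-terminal root identification. Under review at ICLR, 2027.

D. Avis. On the extreme rays of the metric cone. *Canadian Journal of Mathematics*, 32, 1980.

H.-J. Bandelt. Networks with Condorcet solutions. *European Journal of Operational Research*, 20, 1985.

H.-J. Bandelt, M. van de Vel, and E. Verheul. Modular interval spaces. *Mathematische Nachrichten*, 163, 1993.

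P. Buneman. The recovery of trees from measures of dissimilarity. In *Mathematics in the Archaeological and Historical Sciences*, 1971.

I. Chatterji, C. Druţu, and F. Haglund. Kazhdan and Haagerup properties from the median viewpoint. *Advances in Mathematics*, 225, 2010.

A. Dress. Trees, tight extensions of metric spaces, and the cohomological dimension of certain groups. *Advances in Mathematics*, 53, 1984.

J. Fei and J. Luo. Common geodesics do not guarantee Fisher consistency of the structured SVM. arXiv:2608.27203, 2026.

H. M. Guarnera, F. F. Dragan, and A. Leitert. Injective hulls of various graph classes. arXiv:2007.14377, 2020.

M. Hayamizu, H. Endo, and K. Fukumizu. A characterization of minimum spanning tree-like metric spaces. *IEEE/ACM Transactions on Computational Biology and Bioinformatics*, 14, 2017.

H. Hirai. Discrete convexity and polynomial solvability in minimum 0-extension problems. *Mathematical Programming*, 155, 2016.

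J. R. Isbell. Six theorems about injective metric spaces. *Commentarii Mathematici Helvetici*, 39, 1964.

A. V. Karzanov. Metrics with finite sets of primitive extensions. *Annals of Combinatorics*, 2, 1998.

I. Tomon. Cross-free families have linear size. arXiv:2603.05443, 2026.

M. van de Vel. *Theory of Convex Structures*. North-Holland, 1993.

R. Wille. Subdirekte Produkte vollständiger Verbände. *Journal für die reine und angewandte Mathematik*, 283/284, 1976.

## A PROOFS

We say that $w$ lies *between* $u$ and $v$ if $d(u,w)+d(w,v)=d(u,v)$.

### A.1 Proof of Proposition 3.1

Let $d_T$ be the path metric of $T$. Say that $m\in V$ *represents* an internal vertex $p$ if $m$ is a branch point of an observed triplet $a,b,c$ whose branch point in $T$ is $p$. Every internal vertex has a representative. By equation 2, $d(m,y)=d_T(p,y)$ for $y\in\{a,b,c\}$.

For any vertex $x$ of $T$, there is $y\in\{a,b,c\}$ such that $p$ lies on the path from $x$ to $y$. For $x\in O$, this gives

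$$d(m,x)\ge d(x,y)-d(m,y)=d_T(p,x)>0.\tag{7}$$

So $m$ is latent. If $m$ also represents $p'$, choose $y$ for $x=p'$. Inequality 7, applied to $p'$, gives

$$d_T(p,y)=d(m,y)\ge d_T(p',y)=d_T(p',p)+d_T(p,y).$$

Thus $p'=p$, and at least $k$ latent nodes are needed.

Suppose there are exactly $k$. Each $p$ then has exactly one representative, and we identify $V$ with the vertex set of $T$. Every leaf belongs to an observed triplet branching at $p$. Hence $d=d_T$ on all pairs with an observed member.

For distinct internal vertices $p,p'$, choose leaves $a,b$ in two different components of $T-p$ that do not contain $p'$. The triplet $a,b,p'$ has the same distances under $d$ and $d_T$. By equation 2, its branch point $z$ under $d$ satisfies

$$d_T(z,a)=d_T(p,a),\qquad d_T(z,b)=d_T(p,b),\qquad d(z,p')=d_T(p,p').$$

The first two equalities force $z=p$, and the third finishes the proof. □

### A.2 Proof of Lemma 4.2

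Discard the zero vector, which lies in every cell.

**Case I: $K$ contains a private vector.** Its unique cell contains $K$.

**Case II: $K$ contains a corner vector.** Let its two cells be $Y_a$ and $B_{abc}$, so that $K\subseteq Y_a\cup B_{abc}$. Suppose $K$ contains both $u\in Y_a\setminus B_{abc}$ and $v\in B_{abc}\setminus Y_a$. They share a third cell $C$. Since $C\cap B_{abc}\not\subseteq Y_a$, equation 4 shows that $C$ is $Y_b$, $Y_c$, or $B_{a'bc}$ with $a'\ne a$. In each case $C\cap Y_a\subseteq B_{abc}$, contradicting the choice of $u$. Hence $K$ lies in $Y_a$ or in $B_{abc}$.

**Case III: $K$ contains only edge vectors.** Edge vectors sharing a cell belong to edges that share a vertex. Pairwise intersecting edges either have a common vertex $a$ or form a triangle $abc$. Accordingly, $K$ lies in $Y_a$ or $B_{abc}$. □

### A.3 Proof of Lemma 4.3

Put $P=X'\cap X''$, $Q=X\cap X''$, $R=X\cap X'$ and $S=X\cap X'\cap X''$. Any two vectors of $P\cup Q\cup R$ lie together in one of $X,X',X''$. By Lemma 4.2, the union lies in a cell $C$. So $m=P+Q+R$ exists, with sums taken in $C$.

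The subspace $X\cap C$ contains $Q+R$. The modular law in $C$ gives

$$X\cap m=(X\cap P)+Q+R=Q+R.$$

Also $Q\cap R=S$, and $S\subseteq P\cap(Q+R)\subseteq P\cap X=S$. Therefore

$$\dim(X\cap m)=\dim Q+\dim R-\dim S,$$
$$\dim m=\dim P+\dim Q+\dim R-2\dim S.$$

Substituting, and then exchanging the roles of $X$ and $X'$, we obtain

$$\delta(X,m)=\dim X+\dim P-\dim Q-\dim R,$$
$$\delta(X',m)=\dim X'+\dim Q-\dim P-\dim R.$$

These sum to $\delta(X,X')$. The other two pairs are symmetric. □

### A.4 Proof of Theorem 4.4

Choose $\eta$ so that the distances lie in $[6\eta,8\eta]$, and define $(V,d)$ by equation 6.

**Observed distances.** Send $a\in O$ to $(Y_a,\dots,Y_a)\in V$. The $i$-th pair is an edge of $G_j$ exactly when $j<i$, and $\sum_jw_j=\eta$. Its distance in $V$ is therefore

$$8\eta-2\sum_{j<i}w_j=8\eta-(D_0-D_i)=D_i.$$

**Branch points.** Given $X,X',X''\in V$, put $m_j=m(X_j,X'_j,X''_j)$. The map $\pi$ sends each pairwise intersection at index $j$ into the corresponding intersection at index $j-1$. It is linear on a cell containing $m_j$, so $\pi(m_j)$ is the span of these images. Hence $\pi(m_j)\subseteq m_{j-1}$, and $(m_0,\dots,m_M)\in V$. Summing the identities of Lemma 4.3 with weights $w_j$ gives equation 1.

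**Counting sequences.** For $X\in V$, let $Z_j$ be the image of $X_j$ in $\Omega(G_0)$. Then $\dim Z_j=\dim X_j$, and $Z_0\supseteq\dots\supseteq Z_M$ is a chain in one cell. We claim that each such chain comes from at most two sequences.

By Definition 4.1, an edge vector of $\Omega(G_0)$ has at most two preimages in $\Omega(G_j)$. There are two exactly when its edge has been deleted. Every other vector has at most one preimage.

Every two-dimensional flat contains $q+1\ge5$ lines. At most two of these are edge lines, because any three edge lines of a cell are independent. So if $\dim Z_j\ge2$, then $Z_j$ is spanned by vectors that are not edge vectors. Their unique preimages span $X_j$, which is therefore determined by $Z_j$. The same conclusion is trivial if $\dim Z_j=0$.

The indices with $\dim Z_j=1$ are consecutive, and $X_{j-1}=\pi(X_j)$ whenever both indices are among them. The last of these flats thus determines the others, and it has at most two choices. This proves the claim.

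**Counting chains.** A chain of $M+1$ subspaces of $\mathbb F_q^k$ is determined by a complete flag refining it and by its nonincreasing sequence of dimensions. There are at most $(q+1)^{\binom k2}$ complete flags and $\binom{M+1+k}{k}$ such sequences. For $n\ge4$ we have $q+1\le2n$ and $M+3.5\le0.6n^2$. Thus

$$\begin{aligned}|V|&\le2n(2n)^6\binom{M+5}{4}+2\binom n3(2n)^3\binom{M+4}{3}\\&\le128n^7\,\frac{(0.6n^2)^4}{24}+\frac83n^6\,\frac{(0.6n^2)^3}{6}\ \le\ 0.7n^{15}+0.1n^{12}\ \le\ n^{15}.\end{aligned}$$

Merging nodes at distance zero completes the proof. □

### A.5 Proof of Theorem 5.1

Shorten every leaf edge by $\ell$, and let $D'$ be the resulting leaf pseudometric. The tree has at most $2n-2$ vertices, so $N(D')\le2n$.

Put $\eta=2\ell/7$. Each off-diagonal entry of $W=D-D'$ lies within $\eta$ of $2\ell=7\eta$. So $W$ is a metric of aspect ratio at most $4/3$, and $D=D'+W$ is a metric. Equation 3 and Theorem 4.4 give $N(D)\le2n\cdot n^{15}$. □

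### A.6 Proof of Theorem 5.2

**(i)** For $v\in V$, let $H_v$ be the graph on $O$ whose edges are the pairs with $D_{ab}=d(a,v)+d(v,b)$. The distances on edges inside a set of $t$ vertices lie in the rational span of $t$ numbers. By genericity, any $t$ vertices span at most $t$ edges.

Two distinct triangles with a common vertex have five edges on four vertices, or six edges on five. Hence the triangles of $H_v$ are disjoint, and $v$ is a branch point of at most $n/3$ observed triplets.

By genericity, no observed node lies between two others. So all branch points of observed triplets are latent, and their number is at least $\binom n3/(n/3)=\binom{n-1}{2}$.

**(ii)** A set is *convex* if it contains every point between two of its members. We use two standard facts about finite median spaces (van de Vel, 1993; Chatterji et al., 2010).

- The metric is a nonnegative combination of the cut metrics of partitions into two convex sets.
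- Every family of pairwise intersecting convex sets has a common point.

Restrict these partitions to $O$, discarding trivial restrictions and adding the weights of equal ones. Each entry of $D$ is a sum of the resulting weights. Genericity therefore requires at least $\binom n2$ distinct splits of $O$.

We now apply Lomonosov's count. From each split choose one side of size at most $n/2$. Let $f(x,t)$ be the number of chosen sets of size $t$ containing $x$, and put $k=\max f(x,t)$. Then

$$\binom n2\le\sum_{x\in O}\sum_{t\le n/2}\frac{f(x,t)}{t}\le nk(1+\ln n).$$

Take $k$ chosen sets of the same size with a common element. Any two intersect, neither contains the other, and their union has at most $n-1$ elements. So all four intersections of their sides are nonempty.

Choose one side from each of $k$ corresponding convex partitions of $V$. The chosen sides pairwise intersect and hence have a common point. Different choices give different points. Thus $|V|\ge2^k$, with $k\ge(n-1)/(2+2\ln n)$. □

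### A.7 Proof of Corollary 5.3

Given the latent variables, the leaves are independent and have densities. The data matrix therefore has a density, and almost surely no sample correlation vanishes.

For a nonzero integer vector $c$, the relation $\sum c_{ab}\widehat D_{ab}=0$ says that $\prod(\widehat\rho_{ab}^{\,2})^{c_{ab}}=1$. The left side is a rational function of the data. When $s>n$, every positive definite correlation matrix occurs as a sample correlation matrix. These form an open set of off-diagonal entries, so the function is not identically one. The relation thus has probability zero.

A countable union over $c$ and $s$ shows that, almost surely, $\widehat D$ is generic for every $s>n$. Theorem 5.2(i) gives the lower bound, and $\binom{n-1}{2}>n-2$ gives the last assertion. By the strong law of large numbers, $\widehat D\to D_T$ almost surely, so Theorem 5.1 eventually applies. □

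### A.8 Proof of Lemma 5.4

Consider functions $f:O\to\mathbb Z$ whose values all have the same parity $p(f)\in\{0,1\}$, under the supremum norm. The functions $f_a=K(a,\cdot)-R$ are of this kind. They take values in $[-R,R]$ and satisfy $\|f_a-f_b\|=K(a,b)$.

**Codes.** A *code* for $f$ is a finite list $A$ of pairs $(a,t)\in O\times\mathbb Z_{\ge0}$ with $\sum_A3^{-t}\le1$ such that, pointwise and with $p=p(f)$,

$$\max(p,f)=\max\big(p,\ \max_A(f_a-t)\big),\qquad\min(p,f)=\min\big(p,\ \min_A(f_a+t)\big).$$

Let $V$ be the set of functions that have a code. It contains $f_a$, whose code is the single pair $(a,0)$.

Since $f=\max(p,f)+\min(p,f)-p$, the parity and the code determine $f$. Entries with $t>R$ affect neither formula and can be dropped. At most $3^R$ entries remain, so $|V|\le2(n(R+1)+1)^{3^R}$, which is within the stated bound.

**Branch points.** Let $f,g,h\in V$. Put $r_f=\frac12(\|f-g\|+\|f-h\|-\|g-h\|)$, and define $r_g,r_h$ likewise. These are nonnegative integers, because $\|f-g\|\equiv p(f)+p(g)\pmod 2$. If one vanishes, the corresponding function is a branch point. So assume that all three are at least one.

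As $r_f+r_g=\|f-g\|$, and likewise for the other pairs, the functions $f\pm r_f$, $g\pm r_g$, $h\pm r_h$ have a common parity $p'\in\{0,1\}$. For each $x\in O$, the three intervals with centers $f(x),g(x),h(x)$ and radii $r_f,r_g,r_h$ pairwise intersect. Let $m(x)$ be the point of their common intersection nearest to $p'$.

Then $m$ has parity $p'$ and lies within distances $r_f,r_g,r_h$ of $f,g,h$. The triangle inequality forces equality in all three, so $m$ is a branch point.

**A code for $m$.** By construction,

$$\max(p',m)=\max(p',\,f-r_f,\,g-r_g,\,h-r_h),$$
$$\min(p',m)=\min(p',\,f+r_f,\,g+r_g,\,h+r_h).$$

Let $A$ be a code for $f$. Since $p(f)-r_f\le0\le p'$,

$$\max(p',f-r_f)=\max\big(p',\ \max(p(f),f)-r_f\big)=\max\big(p',\ \max_A(f_a-t-r_f)\big).$$

The corresponding identity for minima follows from $p(f)+r_f\ge1\ge p'$. The same identities hold for $g$ and $h$.

Now add $r_f,r_g,r_h$ to the second entries in the respective codes, and concatenate the three lists. The result satisfies both code identities for $m$, and its total weight is at most $3^{-r_f}+3^{-r_g}+3^{-r_h}\le1$. Hence $m\in V$. □

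### A.9 Proof of Theorem 5.5

Scale so that $\max D=1$. Adding the hypotheses for $(a,b,c)$ and $(b,a,c)$ gives $D_{ab}\ge\varepsilon$. Put $\eta=\varepsilon/10$, and for $a\ne b$ write

$$D_{ab}=\eta K_{ab}+W_{ab},\qquad K_{ab}\in2\mathbb Z,\quad W_{ab}\in[6\eta,8\eta).$$

Then $0<K_{ab}\le10/\varepsilon-6$, and

$$\eta(K_{ab}+K_{bc}-K_{ac})\ge\varepsilon-(8+8-6)\eta=0.$$

So $K$ is a metric, and $R=\frac12\max K$ satisfies $R+2\le5/\varepsilon$. Apply Lemma 5.4 to $K$, Theorem 4.4 to $W$, and equation 3. □

### A.10 Proof of Theorem 5.6

**(i)** Scale the distances into $[1,2-\varepsilon]$. Put $k=\lceil\log_2(2/\varepsilon)\rceil$ and $u=(1-\varepsilon)2^{-k}\le\varepsilon/2$. Binary expansion gives, off the diagonal,

$$D=1+u\sum_{j=0}^{k-1}2^jb_j+y,$$

where the symmetric matrices $b_j$ have entries in $\{0,1\}$ and $y$ has entries in $[0,u]$. Equivalently,

$$D=\sum_{j=0}^{k-1}u2^j(1+b_j)+(\varepsilon+u+y).$$

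Each $1+b_j$ is a metric with values one and two. After doubling it, Lemma 5.4 with $R=2$ bounds its completion size by $2(4n)^9\le n^{19}$. The last summand has aspect ratio at most $(\varepsilon+2u)/(\varepsilon+u)\le4/3$. Theorem 4.4 and equation 3 finish the proof.

**(ii)** We use a form of Bandelt's decomposition (Bandelt, 1985; see Hirai, 2016, Section 2.2), and include its short proof.

**Lemma A.1.** *Every finite modular metric $d$ on $V$ is a finite sum $\sum_\lambda\lambda\mu_\lambda$, where each $\mu_\lambda$ is symmetric with values in $\{0,\dots,|V|-1\}$. Moreover, $\mu_\lambda(u,v)=\mu_\lambda(u,w)+\mu_\lambda(w,v)$ whenever $w$ lies between $u$ and $v$ under $d$.*

*Proof.* Call two distinct points an *edge* if no third point lies between them. A *geodesic* from $u$ to $v$ is a path of edges of total length $d(u,v)$. One exists by repeated subdivision. We show, by induction on the finitely many values of $d(u,v)$, that all such geodesics have the same multiset of edge lengths.

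Let two geodesics start with edges $ux$ and $uy$, of lengths $\sigma$ and $\tau$. If $x=y$, induction applies. Otherwise the branch point of $u,x,y$ must be $u$, so $d(x,y)=\sigma+\tau$. By equation 2, a branch point $m$ of $x,y,v$ has $d(x,m)=\tau$ and $d(y,m)=\sigma$.

Suppose $z$ lies between $x$ and $m$, with $d(x,z)=t\in(0,\tau)$. Distances add along $u,x,z,m,v$ and along $x,z,m,y$. So $d(u,z)=\sigma+t$ and $d(y,z)=\sigma+\tau-t$. A branch point of $u,y,z$ is then at distance $t$ from $u$, contradicting that $uy$ is an edge. Thus $xm$ is an edge, and by symmetry so is $ym$.

By induction applied to $(x,v)$ and $(y,v)$, both multisets consist of $\sigma$, $\tau$, and the multiset for $(m,v)$. Finally, let $\mu_\lambda(u,v)$ count the edges of length $\lambda$ on a geodesic. Additivity follows by concatenating geodesics. □

**Construction.** Put $k=\lfloor(n-3)/5\rfloor\ge3$ and $\theta=\varepsilon2^{-k-2}$. Build a weighted bipartite graph on the following $5k+3$ vertices.

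- The *middle* vertices are $z_1,\dots,z_k$, the triples $A_j=\{a_j,a_j',a_j''\}$ for $1\le j\le k$, and $A_{k+1}=\{a_{k+1}\}$. Set $x(z_j)=1$, and set $x(u)=1+\theta2^j$ for $u\in A_j$.
- A hub $p$ is joined to every middle vertex $u$ by an edge of length $x(u)$.
- A vertex $r_0$ is joined to all the $z_j$. For $1\le j\le k$, a vertex $r_j$ is joined to $A_j\cup\{a_{j+1},z_j\}$. The edge $r_ju$ has length $c_j-x(u)$, where $c_0=2$ and $c_j=2+\theta2^{j+1}$ for $j\ge1$.

Add isolated vertices to reach $n$ points. Let $D$ be the shortest-path metric truncated at $2+\varepsilon$. All edge lengths lie in $[1,1+\varepsilon/2]$, so the aspect ratio is at most $2+\varepsilon$. Each edge realizes its distance. For two vertices with a common neighbor, the distance is realized by a two-edge path. In particular, $D(p,r_j)=c_j$.

**Forced equations.** Call distinct neighbors $u,v$ of $r_j$ *balanced* if $x(u)+x(v)=c_j$. Two different vertices $r_i$ share at most one neighbor, so $p$ and $r_j$ are the only common neighbors of $u$ and $v$. Hence $D(u,v)=c_j$. Both $u$ and $v$ lie between $p$ and $r_j$, and both $p$ and $r_j$ lie between $u$ and $v$.

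Let $V$ be a finite modular space containing $D$, and let $\mu$ be any $\mu_\lambda$ from Lemma A.1. By additivity, the $\mu$-length of the four-cycle $p,u,r_j,v$ equals both $2\mu(p,r_j)$ and $2\mu(u,v)$. Therefore

$$\mu(p,r_j)=\mu(p,u)+\mu(p,v)\qquad\text{for balanced }u,v.$$

Any two of $z_1,\dots,z_k$ are balanced at $r_0$. Since $k\ge3$, the values $\mu(p,z_j)$ all equal one number $\zeta$. Likewise, $\mu(p,\cdot)$ takes a single value $\xi_j$ on $A_j$, and $\mu(p,r_j)=2\xi_j$ for $1\le j\le k$. The pair $a_{j+1},z_j$ is also balanced at $r_j$, so $\xi_{j+1}+\zeta=2\xi_j$. Iterating gives

$$\xi_{k+1}-\zeta=2^k(\xi_1-\zeta).$$

Since $D(p,a_1)\ne D(p,z_1)$, some $\mu_\lambda$ has $\xi_1\ne\zeta$. Its values are integers in $[0,|V|-1]$, so $|V|-1\ge|\xi_{k+1}-\zeta|\ge2^k$. □
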